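\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\tron}{\textsc{Tron}}
\newcommand{\case}[1]{\par\smallskip\noindent\texttt{Case #1}\ }

\title{\tron\ is PSPACE-complete, a short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miltzow showed that the two-player game \tron\ is PSPACE-complete on
undirected graphs, whether the start vertices are given or chosen by
the players. We give a short proof of both statements, directly from
quantified boolean formulas. It also covers bipartite graphs.
\end{abstract}

\section{Introduction}

In the light cycle race of the film Tron, every rider leaves a wall
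behind and hopes that the opponent runs out of room first. On a graph
the race becomes the following game. Alice chooses a start vertex, and
then Bob chooses another one. From then on they alternate, Alice first,
each stepping to a neighbor that nobody has visited yet. A player who
has no such neighbor passes. When neither can move, the longer path wins.

Bodlaender \cite{Bod} proved that the game is PSPACE-complete on
directed graphs; see also Fraenkel and Simonson \cite{FS}. Miltzow
\cite{Mil} settled the undirected case, which Bodlaender and Kloks
\cite{BK} had conjectured. For given start vertices, he applies four
modifications to a directed construction. He then forces the start
vertices with two nested overhead graphs, whose analyses take five and
twelve cases. Fox and Geissler \cite{FG} gave another proof for given
start vertices, valid on bipartite graphs, under the name Undirected
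Partizan Geography. Okada \cite{Oka} recently treated the game in which
edges are used up instead of vertices, again with given start vertices.

We simplify both halves of Miltzow's proof. In \cite{Mil} and
\cite{FG}, Bob selects a clause while Alice waits in a gadget of her
own, which has to be protected from him. We send both players into the
same gadget and pad it with blank clauses, so that Bob can still steer
Alice away from the satisfied clauses whenever one clause fails. Nobody
waits, and two cases cover all deviations of both players. To force the
start vertices, we attach two paths to the graph, take two copies and
add two vertices. An offset of one vertex on one of the paths reduces
the analysis to three short cases.

Several ingredients are borrowed. The two chains of variable gadgets,
and the selection of a clause by using up all others, come from
Bodlaender's reduction as presented in \cite{Mil}. Long paths between
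clauses and literals, pendant paths as a reserve of moves, long paths
leading to the start vertices, and locking the opponent into one of two
copies all appear in \cite{Mil}. The complete bipartite clause gadget
with an escape from its non-clause side, and the doubling of the
clause--literal paths, appear in \cite{FG}. Like Okada \cite{Oka}, we
organize the reduction around one statement saying that the first
player to deviate loses. The only result we use without proof is the
PSPACE-completeness of quantified boolean formulas.

\section{Basic Observations}

We fix some notation and collect the small facts that the reductions need.

\begin{definition}
We write $(G,a,b)$ for the game on $G$ in which Alice starts at $a$,
Bob starts at $b\neq a$, and Alice moves first. A vertex is \emph{free}
if nobody has visited it, and \emph{used} otherwise. A player is
\emph{stuck} if it is that player's turn and no move is possible.
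\emph{Alice wins} if she ends with strictly more vertices than Bob.
\end{definition}

The decision problem only asks whether Alice can force a win. So we
may count a tie as a win for Bob, and we do so throughout.

\begin{lemma}[Stuck first]\label{lem:stuck}
The player who is stuck first loses. In particular, if the player on
turn can make at most $r$ more moves and the opponent can secure at
least $r$, then the opponent wins.
\end{lemma}
\begin{proof}
A stuck player never moves again. If Alice is stuck first, Bob already
has as many vertices as she has. If Bob is stuck first, Alice already
has one more.
\end{proof}

Our clause selection is easiest to see without a graph.

\begin{example}[blank cards]\label{ex:cards}
Take $m$ cards, each marked good or bad, and add $m-1$ blank cards,
which count as bad. Alice and Bob alternately remove a card of their
choice, Alice first. Each of them removes $m-1$ cards before Alice
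takes the last one. If all $m$ marked cards are good, there are only
$m-1$ bad cards. Alice removes a bad card whenever she can, and the
last card is good. Otherwise there are at most $m-1$ good cards. Bob
removes a good card whenever he can, and the last card is bad.
\end{example}

The next lemma tells us where the longest paths of a graph end, even
though we cannot expect to compute their length.

\begin{lemma}[Handles]\label{lem:handles}
Let $G$ be a connected undirected graph with $k$ vertices, and let
$a\neq b$ be two of them. Obtain $G^+$ by attaching the paths
\[
a_1a_2\dots a_k\,a \qquad\text{and}\qquad b_0b_1\dots b_k\,b,
\]
where the $a_i$ and $b_j$ are new vertices. Let $\lambda$ be the number
of vertices on a longest path of $G^+$.
\begin{enumerate}
\item[(i)] A longest path starting at $a_1$ has $\lambda$ vertices,
and a longest path starting at $b_1$ has $\lambda-1$ vertices.
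\item[(ii)] The games $(G^+,a_1,b_1)$ and $(G,a,b)$ have the same winner.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) There is a path from $a_1$ to $b_0$, and it has at least $2k+3$
vertices. A path that misses all $a_i$ or all $b_j$ has at most $2k+1$.
So every longest path has one end among the $a_i$ and the other among
the $b_j$. By maximality, these ends are $a_1$ and $b_0$. Hence no
longest path starts at $b_1$, while deleting $b_0$ from a longest path
leaves a path that does.

(ii) If Bob steps to $b_0$, he is stuck first, since $k\geq 2$.
Otherwise the first $k$ moves of each player are forced. They lead to
$a$ and $b$, with Alice on turn and no way to leave $G$.
\end{proof}

\section{Complexity Question}

Every version of \tron\ considered here is in PSPACE: each move uses a
new vertex, so a depth-first search of the game tree needs polynomial
space. Hardness passes from undirected to directed graphs, because an
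edge can be replaced by two opposite arcs. It remains to prove hardness
for undirected graphs. Theorem~\ref{thm:given} does this for given
start vertices, and Theorem~\ref{thm:free} for start vertices chosen by
the players.

We reduce from the PSPACE-complete problem \cite{SM} of deciding whether
\[
\varphi=\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n:\
c_1\wedge\dots\wedge c_m
\]
is true, where each clause $c_j$ is a disjunction of literals,
$m\geq1$, and $n\geq 2$ is even. (Unused variables bring any quantifier
prefix into this form.) Let Alice and Bob alternately set
$x_1,x_2,\dots,x_n$. If $\varphi$ is true, Alice can ensure that all
clauses are satisfied. Otherwise Bob can ensure that one is not.

\begin{theorem}[Miltzow \cite{Mil}]\label{thm:given}
It is PSPACE-complete to decide whether Alice can force a win in \tron\
on an undirected graph \emph{with} given start vertices.
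\end{theorem}

\begin{proof}
The \emph{core} of the graph $G_\varphi$ has two parts; see
Figure~\ref{fig:formula}.
\begin{itemize}
\item Take vertices $p_1,\dots,p_{n+2}$. For $1\leq i\leq n$, add two
\emph{literals} $x_i$ and $\bar x_i$, each adjacent to $p_i$ and
$p_{i+2}$. This gives two \emph{chains}, one for the odd indices and
one for the even indices.
\item Take a set $C$ consisting of the clauses $c_1,\dots,c_m$ and
$m-1$ \emph{blanks}, and a set $D$ of $2m=|C|+1$ further vertices.
Join every vertex of $D$ to every vertex of $C\cup\{p_{n+1},p_{n+2}\}$.
\end{itemize}
The core has fewer than $L=3n+4m+2$ vertices. We add two kinds of paths.
\begin{itemize}
\item Join each clause to each of its literals by two \emph{corridors}.
A corridor is a path with $L$ new inner vertices.
\item Attach to each vertex of $D$ its own \emph{tail}, a pendant path
with $2L+1$ new vertices.
\end{itemize}
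The graph $G_\varphi$ is connected and can be built in polynomial time.
We show that Alice wins $(G_\varphi,p_1,p_2)$ if and only if $\varphi$
is true.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=0pt,minimum size=6mm,font=\small}]
\foreach \i/\x/\y in {1/0/1.2,3/2.4/1.2,5/4.8/1.2,2/0/-1.2,4/2.4/-1.2,6/4.8/-1.2}
  {\node[v] (p\i) at (\x,\y) {$p_{\i}$};}
\foreach \i/\j/\x/\y in {1/3/1.2/1.2,3/5/3.6/1.2,2/4/1.2/-1.2,4/6/3.6/-1.2}
  {\node[v] (x\i) at (\x,\y+0.55) {$x_{\i}$};
   \node[v] (y\i) at (\x,\y-0.55) {$\bar x_{\i}$};
   \draw (p\i)--(x\i)--(p\j)--(y\i)--(p\i);}
\node at (-1,1.2) {Alice};
\node at (-1,-1.2) {Bob};
\node[draw,minimum width=1cm,minimum height=2cm] (D) at (6.8,0) {$D$};
\node[draw,minimum width=1cm,minimum height=1.6cm] (C) at (9,0) {$C$};
\draw[line width=2pt] (p5)--(D) (p6)--(D) (D)--(C);
\foreach \x in {6.5,6.7,6.9,7.1} {\draw[dashed] (\x,-1)--(\x,-2.2);}
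\node at (7.8,-1.8) {tails};
\draw[dashed] (x3) to[out=15,in=125] (C.north);
\draw[dashed] (x3) to[out=30,in=100] (C.north);
\node at (9.6,2.2) {corridors};
\end{tikzpicture}
\caption{$G_\varphi$ for $n=4$. A thick line stands for all edges between
its ends. Only one pair of corridors is drawn.}
\label{fig:formula}
\end{figure}

Call a move \emph{regular} if it goes forward along a chain (from $p_i$
to $x_i$ or $\bar x_i$, or from there to $p_{i+2}$), from the end of a
chain to $D$, or between $C$ and $D$. Suppose both players move
regularly. They first pass through their chains and set
$x_1,\dots,x_n$ in this order, where the literal \emph{left free} is the
true one. After $n$ moves each, they stand on $p_{n+1}$ and $p_{n+2}$.
The following moves, made alternately by Alice and Bob, go to
\[
D,D,\ C,C,\ D,D,\ C,C,\ \dots,\ D,D,\ C.
\]
So a regular move is always available until Alice takes the last vertex
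of $C$, and at that moment $D$ is used up as well.

\begin{claim}
Suppose that all moves so far were regular and that $C$ still has a free
vertex. If the player $X$ on turn makes an irregular move, the opponent
$Y$ can force a win.
\end{claim}

We count moves from the irregular one on, including it. By
Lemma~\ref{lem:stuck}, it suffices for $Y$ to obtain a whole tail while
holding $X$ to at most $2L+1$ moves.

\case{1} $X$ stands in $D$. The only irregular move enters the tail,
so $X$ makes $2L+1$ moves. If $X$ is Alice, then Bob stands in $D$ too
and takes his own tail. If $X$ is Bob, then Alice stands in $C$. Her
next regular move is available, since $C$ is not used up. It leads to
$D$, where she takes the tail.

\case{2} $X$ does not stand in $D$. Then $X$ either enters a corridor,
or steps back from some $p_{i+2}$ to the free literal of $x_i$. From
that literal only corridors lead on, since $p_i$ and $p_{i+2}$ are used.
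Thus, during the first $L$ moves, $X$ takes no core vertex except
possibly this literal of $X$'s own chain.

So far $X$ has used equally many vertices of $C$ and of $D$, possibly
none. The other vertices of $C\cup D$ therefore form a complete
bipartite graph with one more vertex in $D$ than in $C$. In this graph,
every path starting in $D$ extends to a path through all vertices that
ends in $D$. Hence $Y$ can go on moving regularly until all of $C$ is
used and $Y$ stands in $D$. This takes fewer than $L$ moves, so $X$
cannot interfere. Then $Y$ takes the tail.

By the time $X$ could leave the corridor, all clauses are used. If the
corridor leads to a clause, $X$ makes at most $L+1$ moves in total. If
it leads to a literal, then $X$ came from $C$, so all $p_i$ are used.
Then $X$ gets at most this corridor, the literal and one more corridor,
which is $2L+1$ moves. This proves the claim.

\smallskip
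We may therefore assume regular play until Alice takes the last vertex
$u$ of $C$. Now Bob is on turn and has only his tail left, so he makes
exactly $2L+1$ more moves. Alice has only the corridors at $u$. Call a
vertex of $C$ \emph{good} if it is a satisfied clause, and \emph{bad}
otherwise. If $u$ is good, Alice walks through a corridor to a free
literal and back along the twin corridor. She makes $2L+1$ moves and
wins by Lemma~\ref{lem:stuck}. If $u$ is bad, she makes at most $L$
moves and loses.

The vertices of $C$ are removed exactly like the cards in
Example~\ref{ex:cards}. If $\varphi$ is true, Alice can satisfy all
clauses and then make $u$ good. If $\varphi$ is false, Bob can falsify
a clause and then make $u$ bad.
\end{proof}

Now we let the players choose where to start. The reduction uses
nothing about $G_\varphi$ except that it is connected.

\begin{theorem}[Miltzow \cite{Mil}]\label{thm:free}
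It is PSPACE-complete to decide whether Alice can force a win in \tron\
on an undirected graph \emph{without} given start vertices.
\end{theorem}

\begin{proof}
Let $(G,a,b)$ be a game on a connected undirected graph, and let $G^+$
and $\lambda$ be as in Lemma~\ref{lem:handles}. The graph $H$ consists
of two disjoint copies of $G^+$ and two adjacent vertices $s$ and $t$.
We join $s$ to both copies of $a_1$, and $t$ to both copies of $b_1$;
see Figure~\ref{fig:free}. This takes polynomial time, as $\lambda$
appears only in the analysis. It suffices to show that Alice wins on
$H$ if and only if she wins $(G,a,b)$, and to apply this to
$(G_\varphi,p_1,p_2)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=6mm,font=\small}]
\node[v] (s) at (0,0) {$s$};
\node[v] (t) at (8,0) {$t$};
\draw (s)--(t);
\foreach \i/\y in {1/1.2,2/-1.2}
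  {\draw (4,\y) ellipse (1.3 and 0.65);
   \node at (4,\y) {$G$};
   \node[v] (A\i) at (0,\y) {$a_1$};
   \node[v] (a\i) at (2.7,\y) {$a$};
   \node[v] (b\i) at (5.3,\y) {$b$};
   \node[v] (B\i) at (8,\y) {$b_1$};
   \node[v] (Z\i) at (9.2,\y) {$b_0$};
   \draw[dashed] (A\i)--(a\i) (b\i)--(B\i);
   \draw (s)--(A\i) (t)--(B\i)--(Z\i);}
\end{tikzpicture}
\caption{The graph $H$. Each dashed path has $k$ edges.}
\label{fig:free}
\end{figure}

We first note two ways to win. Both use Lemma~\ref{lem:handles}(i) and
the fact that nobody can change copies once $s$ and $t$ are used.
\begin{enumerate}
\item[(W1)] \emph{A player whose first two vertices are $s$ and $t$, in
either order, can force a win.} The opponent is locked into one copy and
gets at most $\lambda$ vertices. The player enters the other copy and
gets at least $2+(\lambda-1)$.
\item[(W2)] \emph{If the players start at $s$ and $t$ and enter
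different copies, the one from $s$ can force a win.} That player gets
$1+\lambda$ vertices, and the other gets at most $1+(\lambda-1)$.
\end{enumerate}

\case{1} Alice starts inside a copy. One of $s$ and $t$ is not adjacent
to her. Bob starts at the other one and takes this one on his next
turn. He wins by (W1).

\case{2} Alice starts at $t$. Bob starts at $s$. Alice has to enter a
copy, and Bob enters the other one. He wins by (W2).

\case{3} Alice starts at $s$. Bob has to start at $t$, or else she
moves there and wins by (W1). Alice has to move to $a_1$ in one of the
copies. By (W2), Bob has to answer with $b_1$ in the same copy. What
remains is the game $(G^+,a_1,b_1)$, which has the same winner as
$(G,a,b)$ by Lemma~\ref{lem:handles}(ii).
\end{proof}

The same graphs give a little more. For given start vertices, the
following statement is due to Fox and Geissler \cite{FG}.

\begin{corollary}
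Theorems~\ref{thm:given} and~\ref{thm:free} remain true for connected
bipartite graphs.
\end{corollary}
\begin{proof}
Put $C$ and the $p_i$ in one color class, and $D$ and the literals in
the other. Since $L$ is even, this extends to a bipartition of
$G_\varphi$, which settles Theorem~\ref{thm:given}.

For Theorem~\ref{thm:free}, obtain $G$ from $G_\varphi$ by attaching a
leaf $q$ to $p_2$. In $(G,q,p_1)$ Alice has to move to $p_2$, and the
rest is $(G_\varphi,p_1,p_2)$ with the players exchanged. By
Lemma~\ref{lem:stuck}, she wins if and only if $\varphi$ is false, which
is also PSPACE-hard to decide. Build $H$ from $(G,q,p_1)$ and color both
copies of $G^+$ alike. As $q$ and $p_1$ have different colors, so do
$a_1$ and $b_1$. Giving $s$ the color of $b_1$ and $t$ the color of
$a_1$ shows that the connected graph $H$ is bipartite.
\end{proof}

\end{document}
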